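# Bandit Learning with Implicit Feedback over Arbitrarily Many Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

In the examination-click (E-C) bandit of Qi, Wu, Wang, Tang and Sun, a click probability is the product of two logistic functions, neither of which is observed. The known $\tilde O(\sqrt T)$ regret bounds for this model grow polynomially in the number of arms or exponentially in the dimension $d$. We remove both dependencies, at the price of a factor $T^{o(1)}$. For bounded parameters and contexts, every prior and adaptively chosen arm sets of any size, Thompson sampling has Bayesian regret $\sqrt T\,d^{O(\sqrt{\log T\log\log T})}$. For each fixed $\eta>0$, this is $T^{1/2+\eta}$ times a quasi-polynomial in $d$. An online algorithm with closed-form updates satisfies a bound of the same form with high probability. Both results follow from a new theorem on relative polynomial approximation of the click probability. We also prove a lower bound of $\Omega(d^{3/2}\sqrt T)$, so the rate of logistic bandits is unattainable under implicit feedback.

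## 1 Introduction

Recommender systems often use contextual bandits to choose from catalogs too large to explore item by item. Features make this possible, since feedback on one item carries information about the others. A regret guarantee reflects this ability only if it stays useful as the catalog grows.

Clicks complicate matters, because a user may skip an item without looking at it. Qi et al. [18] model examination and relevance by two logistic functions, whose product is the click probability. Their main theorem bounds the Bayesian regret of Thompson sampling through the eluder dimension. For the E-C model they bound that dimension by the number of arms, and obtain (Theorem 1 and Eq (10) of [18])

$$\mathrm{BayesRegret}(T,\pi^{TS})=O\big(|\mathcal A|+\sqrt{d|\mathcal A|T\log T}\big).$$

Later general results [17, 23] give $O(\sqrt{dKT\log T})$ when at most $K$ arms are offered per round. Both bounds are vacuous when the number of offered arms exceeds the horizon.

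In this paper, we prove for the same policy, under the same norm assumptions, that

$$\mathrm{BayesRegret}(T,\pi^{TS})=O\Big(\sqrt{d\,\min\Big\{K,\tbinom{d+m}{m}\Big\}\,T\log T}\Big),\qquad m=O\big(\sqrt{\log T\log\log T}\big).$$

The size of $m$ is the main point. Uniform approximation of the reward to accuracy $1/T$ needs polynomials of degree $\Theta(\log T)$, and these have more than $T$ coefficients until $T=e^{\Omega(d)}$. We show that a bandit learner only needs the reward minus a given level, up to a constant *relative* error. For that task, roughly the square root of the usual degree suffices. Our bound is therefore nontrivial from $T=\exp(O(\log^2d\log\log d))$ onward, whatever the number of arms.

The same approximation gives an algorithm that needs neither a prior nor non-convex optimization. Finally, we show that every policy can be forced to incur regret $\Omega(\min\{K^{1/3},d\}\sqrt{dT})$.

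## 2 Related Works

The analysis in [18] follows Russo and Van Roy [19]. The closest later result is by Neu et al. [17], who proved an $O(\sqrt{dKT\log T})$ Bayesian bound for Lipschitz logits, a class that includes the E-C model. Zhang [23] obtained comparable frequentist bounds. Bakhtiari et al. [4] sharpened log-loss eluder analysis by localization, and bounded the localized dimension for generalized linear models. For a single logistic function, $\tilde O(d\sqrt T)$ regret is attainable with any number of arms [10]. For oblivious contexts the leading term improves to $\tilde O(\sqrt{dT})$, with logarithmic dependence on $K$ [3]. Our lower bound shows that neither rate extends to the E-C model. Multi-index bandits are the subject of a recent preprint [24], whose theorems we have not been able to compare with ours.

A second line of work replaces a nonlinear reward by a linear one in a larger space. Polynomial approximation can be combined with misspecified linear bandits [13], and very smooth kernels give bounds of the form $\sqrt T(\log T)^{O(d)}$ [21]. These guarantees need horizons exponential in $d$. Our passage from approximation to regret adapts known arguments: the rank bound on the information ratio [20], its contextual version [17], defensive forecasting [22], the second-order perceptron [7] and optimistic arm selection [1].

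The approximation theorem draws on complex analysis. Counting coefficients shows that a bivariate polynomial of degree $m$ can vanish to order about $m^2/2$ on a curve. This idea is central to Bombieri and Pila [6] and to Coman and Poletsky [8]. We need more, namely that the polynomial has the correct size everywhere off the curve in a fixed square. We obtain this from the classical $L^2$ method [11, 16] with an explicit weight. The weight is motivated by the transience of Brownian motion on abelian covers of punctured spheres [14, 15].

## 3 Problem Setup

In round $t=1,\dots,T$, the learner receives a finite set $\mathcal A_t$ of context vectors $\mathbf x=(\mathbf x_C,\mathbf x_E)\in\mathbb R^{d_C}\times\mathbb R^{d_E}$, where $d=d_C+d_E$. The set may depend on the history and on independent randomness. Let $K\le\infty$ be an upper bound on its size. The learner selects $\mathbf x_t\in\mathcal A_t$ and observes a click $C_t\in\{0,1\}$ with conditional mean $f_{\boldsymbol\theta^*}(\mathbf x_t)$, where

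$$f_{\boldsymbol\theta}(\mathbf x)=F(\mathbf x_C^{\mathsf T}\boldsymbol\theta_C,\mathbf x_E^{\mathsf T}\boldsymbol\theta_E),\qquad F(u,v)=\rho(u)\rho(v),\qquad \rho(u)=\frac1{1+e^{-u}}.$$

The regret of a policy $\pi$ is

$$\mathrm{Regret}(T,\pi,\boldsymbol\theta^*)=\sum_{t=1}^T\Big[\max_{\mathbf x\in\mathcal A_t}f_{\boldsymbol\theta^*}(\mathbf x)-f_{\boldsymbol\theta^*}(\mathbf x_t)\Big].$$

$\mathrm{BayesRegret}(T,\pi)$ is its expectation when $\boldsymbol\theta^*$ is drawn from a known prior.

**Assumption 1.** $\|\boldsymbol\theta^*\|_2\le1$.

**Assumption 2.** Every context satisfies $\|\mathbf x\|_2\le S$, for a known $S\ge1$.

Up to rescaling, these are the two assumptions of [18]. As in that paper, asymptotic notation treats $S$ as a constant. We take $T\ge16$ and $d\ge3$ throughout.

## 4 Algorithm

We first describe a linear representation of the E-C model, and then the two policies that we analyze.

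### 4.1 Relative approximation of the click probability

For each level $p\in[0,1]$, we look for a real polynomial $Q_p$ of degree at most $m$ such that

$$\big|Q_p(z)-(F(z)-p)\big|\le\tfrac12|F(z)-p|+\varepsilon\qquad\text{for all }z\in[-S,S]^2.\tag{1}$$

The degree $m$ is specified in Section 5. Appendix C computes such a family for $\varepsilon=1/T$, continuous and piecewise linear in $p$.

Let $D=\binom{d+m}{m}$, and let $\Theta(\boldsymbol\theta)\in\mathbb R^D$ list the monomials in $\boldsymbol\theta$ of degree at most $m$. Let $\phi(\mathbf x,p)\in\mathbb R^D$ be the coefficient vector of the polynomial $\boldsymbol\theta\mapsto Q_p(\mathbf x_C^{\mathsf T}\boldsymbol\theta_C,\mathbf x_E^{\mathsf T}\boldsymbol\theta_E)$. Then Eq (1) gives

$$\big|\phi(\mathbf x,p)^{\mathsf T}\Theta(\boldsymbol\theta)-(f_{\boldsymbol\theta}(\mathbf x)-p)\big|\le\tfrac12|f_{\boldsymbol\theta}(\mathbf x)-p|+\tfrac1T.\tag{2}$$

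We have $\|\Theta\|_2^2\le D$. Appendix C shows that $\|\phi\|_2\le\Phi:=8(m+1)^2(3\sqrt d)^m$.

### 4.2 Arm selection

Thompson sampling, denoted $\pi^{TS}$, draws $\tilde{\boldsymbol\theta}$ from the exact posterior and plays a maximizer of $f_{\tilde{\boldsymbol\theta}}$, with a fixed measurable rule for ties. This is the policy covered by the theorem of [18]. It uses the representation above only in its analysis.

The second policy uses the representation directly. For $\delta\in(0,1)$, set

$$\Lambda=D\log(1+T\Phi^2),\qquad\beta^2=4\Lambda+2D+16+3\log(1/\delta).$$

---

**Algorithm 1** Level-set UCB for the E-C bandit

1. Set $V_0=I_D$ and $b_0=0$.
2. **for** $t=1,\dots,T$ **do**
3. &emsp;For each $\mathbf x\in\mathcal A_t$, let $s_{\mathbf x}(p)=\phi(\mathbf x,p)^{\mathsf T}V_{t-1}^{-1}b_{t-1}$.
4. &emsp;Set $q(\mathbf x)=0$ if $s_{\mathbf x}(0)\le0$. Otherwise set $q(\mathbf x)=1$ if $s_{\mathbf x}(1)\ge0$. Otherwise let $q(\mathbf x)$ be a root of $s_{\mathbf x}$.
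5. &emsp;Play an $\mathbf x_t$ maximizing $q(\mathbf x)+2\beta\|\phi(\mathbf x,q(\mathbf x))\|_{V_{t-1}^{-1}}$, and observe $C_t$.
6. &emsp;With $q_t=q(\mathbf x_t)$ and $\phi_t=\phi(\mathbf x_t,q_t)$, set $V_t=V_{t-1}+\phi_t\phi_t^{\mathsf T}$ and $b_t=b_{t-1}+(C_t-q_t)\phi_t$.
7. **end for**

---

## 5 Regret Analysis

Proposition 1 bounds the degree needed in Eq (1). Theorems 1 and 2 turn it into regret bounds, and Theorem 3 gives the lower bound. The proofs are in the Appendix.

**Proposition 1.** For every $S\ge1$ there is a constant $c_S$ with the following property. For all $\varepsilon\in(0,1/16]$ and $p\in[0,1]$, Eq (1) holds for some real polynomial $Q_p$ of degree at most

$$c_S\sqrt{\log(1/\varepsilon)\,\log\log(1/\varepsilon)}.$$

**Remark 1.** The relative error is essential. Without it, the poles of $\rho$ force degree $\Omega(\log(1/\varepsilon))$ along a sequence $\varepsilon\to0$, by Bernstein's theorem on polynomial approximation. Eq (1) demands accuracy $\varepsilon$ only near the curve $\{F=p\}$, and about $m^2/2$ coefficients are available for that one-dimensional task.

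From now on, $m$ is the integer part of this degree bound at $\varepsilon=1/(8T)$. Thus

$$D=\binom{d+m}{m}\le(d+1)^m=d^{O(\sqrt{\log T\log\log T})}.$$

**Theorem 1.** Under Assumptions 1 and 2, for every prior and every adaptive choice of arm sets,

$$\mathrm{BayesRegret}(T,\pi^{TS})\le4\sqrt{\min\{K,D\}\,T\,\big(d\log(1+2ST)+1\big)}.\tag{3}$$

Consequently, for every $\eta\in(0,1)$ there is a constant $c_{S,\eta}$ such that, for any number of arms,

$$\mathrm{BayesRegret}(T,\pi^{TS})\le\exp\big(c_{S,\eta}\log^2d\,\log\log d\big)\,T^{1/2+\eta}.\tag{4}$$

**Remark 2.** The term $K$ in Eq (3) recovers the rate of [17], and hence that of [18], since $K\le|\mathcal A|$. The new part is the term $D$. It gives regret $T^{1/2+o(1)}$ whenever $\log T/(\log^2d\log\log d)\to\infty$.

**Theorem 2.** Under Assumptions 1 and 2, for every $\boldsymbol\theta^*$ and every adaptive choice of arm sets, Algorithm 1 satisfies

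$$\mathrm{Regret}(T,\pi,\boldsymbol\theta^*)\le4\beta\sqrt{2\Lambda T}+4$$

with probability at least $1-\delta$. For $\delta=1/T$, this is bounded as in Eq (4). After a data-independent precomputation in time polynomial in $T$, each round takes $O(D^2\log T)$ arithmetic operations per offered arm.

**Remark 3.** In the regime of Remark 2, the cost per arm and round is $T^{o(1)}$. By comparison, a discretized posterior has $T^{\Theta(d)}$ weights. The variational algorithm of [18] is much cheaper, but its approximation error is not covered by their analysis or by ours.

**Theorem 3.** There are absolute constants $c,c'>0$ with the following property. Let $S=1$, $d\ge344$, $d_C=\lfloor d/2\rfloor$, $K\ge64$ and $T\ge c'd^7$. There are a prior and a fixed sequence of arm sets of size at most $K$, satisfying Assumptions 1 and 2, such that every policy $\pi$ has

$$\mathrm{BayesRegret}(T,\pi)\ge c\min\{K^{1/3},d\}\sqrt{dT}.$$

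**Remark 4.** With $K=d^3$ the bound is $\Omega(d^{3/2}\sqrt T)$, against $\tilde O(d\sqrt T)$ for logistic bandits. All click probabilities in the construction are close to $1/3$, so saturation of the logistic function plays no role.

## 6 Conclusion

We showed that the E-C bandit can be learned at a rate close to $\sqrt T$ over arbitrarily large arm sets, with quasi-polynomial dependence on the dimension. This holds for exact Thompson sampling and for an online algorithm. We also showed that unobserved examination makes the problem polynomially harder than a logistic bandit.

The upper and lower bounds do not match, and we do not know whether $\mathrm{poly}(d)\sqrt T$ regret is attainable. We have not quantified $c_S$. Our improvement concerns the E-C model and does not change the eluder bound for arbitrary function classes. Products of three or more logistic factors are a natural next case.

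## Appendix A Preliminaries

We use two classical results from complex analysis. Lebesgue measure is denoted by $d\lambda$.

**Lemma 1** (Hörmander's estimate [11]; see [9] for manifolds). Let $Z$ be a Riemann surface with no compact component. Let $u$ and $\omega$ be holomorphic functions on $Z$ such that $du$ and $\omega$ vanish nowhere, and put $d\mu=|\omega|^2d\lambda(u)$. Let $\varphi$ be smooth with $\varphi_{u\bar u}>0$. For every smooth compactly supported $f_0$, there is a smooth $g$ such that $f_0-g$ is holomorphic and

$$\int_Z|g|^2e^{-\varphi}d\mu\le\int_Z\frac{|\partial_{\bar u}f_0|^2}{\varphi_{u\bar u}}e^{-\varphi}d\mu.$$

This is the estimate for forms of top degree, applied to $\bar\partial(f_0\,\omega\,du)$.

**Lemma 2** (Ohsawa–Takegoshi extension [16], in the form of [5]). Let $\Omega\subset\mathbb C^2$ be a ball. Let $h$ be holomorphic on $\Omega$, with $|h|\le1$ and $\nabla h\ne0$ on $Z=\{h=0\}$. Every holomorphic $f$ on $Z$ for which the right side below is finite has a holomorphic extension $\tilde f$ to $\Omega$ with

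$$\int_\Omega|\tilde f|^2d\lambda\le C_0\int_Z\frac{|f|^2}{|\nabla h|^2}\,dA.$$

Here $dA$ is surface area and $C_0$ is an absolute constant.

## Appendix B Proof of the approximation bound: Proposition 1

Let $m_f=\rho(-S)^2$ and $M_f=\rho(S)^2$. Until the last step, assume $p\in[m_f,M_f]$. Then $c=1/p$ ranges over a compact subset of $(1,\infty)$. For $z=(u,v)\in\mathbb C^2$, define

$$H(z)=(1+e^{-u})(1+e^{-v})-c,\qquad\Gamma=\{H=0\},\qquad\Gamma_0=\Gamma\cap[-3S,3S]^2.$$

On $\Gamma$ we have $H_v=-c/(1+e^v)\ne0$. So $\Gamma$ is a smooth complex curve, with $u$ as a local coordinate everywhere. We write $\mathcal B_r$ for the open ball of radius $r$ about the origin of $\mathbb C^2$. Constants $C$ depend only on $S$ and may change from line to line.

We first construct a weight on $\Gamma$. We use it to approximate a holomorphic function by one defined on a larger ball. Alternating that step with Taylor truncation proves the proposition.

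### B.1 A superharmonic function on the level curve

**Lemma 3.** There are a constant $\gamma>0$, depending only on $S$, and a smooth positive superharmonic function $G$ on $\Gamma$ such that

- $G(z)\ge\gamma$ for $|z|\le5S$;
- $G(z)\le4\log R/R$ for $|z|\ge R\ge3$.

*Proof.* Use $X=e^{-u}$ as local coordinate, and write $\partial=\partial/\partial X$. Put

$$\ell_1=X,\qquad\ell_2=1,\qquad\ell_3=c-1-X,\qquad\ell_4=1+X.$$

These functions do not vanish on $\Gamma$, where $e^{-u}=\ell_1/\ell_2$ and $e^{-v}=\ell_3/\ell_4$. Define

$$\Sigma=\sum_k|\ell_k|,\quad\pi_k=\frac{|\ell_k|}\Sigma,\quad g_k=\frac{\ell_k'}{\ell_k},\quad h_k=g_k-\sum_j\pi_jg_j,\quad\nu=\sum_k\pi_k|h_k|^2.$$

Since $\partial|\ell_k|=|\ell_k|g_k/2$ and $\sum_j\pi_jh_j=0$,

$$\partial\log\pi_k=\frac{h_k}2,\qquad\partial\bar\partial\log\pi_k=-\frac14\sum_j\pi_j\bar h_jg_j=-\frac\nu4.\tag{5}$$

For $j\ne k$, the Wronskian $\ell_j'\ell_k-\ell_j\ell_k'$ is a constant of modulus $1$, $c-1$ or $c$. Therefore

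$$|h_k|\le\sum_j\pi_j|g_k-g_j|\le\frac{3c}{\Sigma|\ell_k|},\qquad\nu=\sum_{i<l}\pi_i\pi_l|g_i-g_l|^2\ge\frac{\min\{1,c-1\}^2}{\Sigma^2|\ell_j||\ell_k|}.$$

With $\kappa=9c^2/\min\{1,c-1\}^2$, these inequalities give

$$|h_j||h_k|\le\kappa\nu\qquad(j\ne k).\tag{6}$$

Now define two functions on $\Gamma$:

$$A_1=-\log(\pi_1\pi_2)+i\operatorname{Im}u,\qquad A_2=-\log(\pi_3\pi_4)+i\operatorname{Im}v.$$

As $\operatorname{Re}u=\log(\pi_2/\pi_1)$, we have $\operatorname{Re}A_1\ge|\operatorname{Re}u|$. Likewise $\operatorname{Re}A_2\ge|\operatorname{Re}v|$. Eq (5) and $\partial u=h_2-h_1$ give

$$\partial A_1=-h_1,\qquad\partial\bar A_1=-h_2,\qquad\partial\bar\partial A_1=\nu/2.$$

The same identities hold for $A_2$, with $h_3,h_4$ in place of $h_1,h_2$.

For $s\ge1$, let $P_i=\operatorname{Re}\,(s+A_i)^{-1}>0$. Then $|s+A_i|^{-2}\le P_i/s$ and $|s+A_i|^{-3}\le P_i/s^2$. Hence

$$|\partial P_1|\le\frac{|h_1|+|h_2|}{2s}P_1,$$

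$$\partial\bar\partial P_1=\frac\nu2\,\partial_sP_1+2\operatorname{Re}\frac{h_1\bar h_2}{(s+A_1)^3}\le\frac\nu2\,\partial_sP_1+\frac{2\kappa\nu}{s^2}P_1,$$

and similarly for $P_2$. By Eq (6), the cross term in the product rule is at most $2|\partial P_1||\partial P_2|\le2\kappa\nu P_1P_2/s^2$. Thus

$$\partial\bar\partial(P_1P_2)\le\frac\nu2\Big(\partial_s+\frac{12\kappa}{s^2}\Big)(P_1P_2).$$

Set

$$G=\int_1^\infty e^{-12\kappa/s}P_1P_2\,ds.$$

The integrand and each of its derivatives along $\Gamma$ are $O(s^{-2})$, locally uniformly. So $G$ is smooth, and

$$\partial\bar\partial G\le\frac\nu2\int_1^\infty\partial_s\big(e^{-12\kappa/s}P_1P_2\big)\,ds\le0.$$

The function $G$ is positive and jointly continuous in $(c,z)$. The set of admissible pairs with $|z|\le5S$ is compact, which gives $\gamma$.

Finally, $P_1\le1/\max\{s,|u|\}$ and $P_2\le1/\max\{s,|v|\}$. If $|z|\ge R$, then $|u|$ or $|v|$ is at least $r=R/\sqrt2$, and

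$$G\le\int_1^\infty\frac{ds}{s\max\{s,r\}}=\frac{1+\log r}r\le\frac{4\log R}R.\qquad\square$$

### B.2 Enlarging the domain

**Lemma 4.** Let $R\ge6S$ and $\tau=R^2/\log R$. If $f$ is holomorphic on $\mathcal B_{2R}$ with $|f|\le1$, there is a holomorphic $\tilde f$ on $\mathcal B_{4R}$ such that

$$|\tilde f|\le e^{CR}\ \text{ on }\mathcal B_{4R},\qquad|f-\tilde f|\le e^{CR-\gamma\tau}\ \text{ on }\Gamma_0.$$

*Proof.* Let $Z=\Gamma\cap\mathcal B_{5R}$, with the measure

$$d\mu=\frac{d\lambda(u)}{|H_v|^2}=\frac{dA}{|\nabla H|^2}.$$

On $Z$ we have $|H_v|\ge e^{-5R}/2$. Points of $Z$ with the same $u$ have values of $v$ differing by multiples of $2\pi i$, so there are at most $1+2R$ of them. Hence $\mu(Z)\le e^{CR}$.

Choose a smooth $\chi:\mathbb C^2\to[0,1]$, equal to $1$ on $\mathcal B_R$ and compactly supported in $\mathcal B_{2R}$, whose real gradient has norm at most $2/R$. Apply Lemma 1 with $f_0=\chi f$ and

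$$\varphi=-2\tau G+|z|^2/R^2.$$

Writing $z'=dz/du$, we have $\varphi_{u\bar u}\ge|z'|^2/R^2\ge|\partial_{\bar u}f_0|^2$. Moreover, $\partial_{\bar u}f_0$ is supported in $\{|z|\ge R\}$, where $e^{-\varphi}\le e^{8R}$ by Lemma 3. Since $|z|^2/R^2\le25$ on $Z$, we obtain $g$ such that $f_1=\chi f-g$ is holomorphic on $Z$ and

$$\int_Z|g|^2e^{2\tau G}d\mu\le e^{25+8R}\mu(Z)\le e^{CR}.\tag{7}$$

As $G>0$, it follows that $\int_Z|f_1|^2d\mu\le e^{CR}$. Apply Lemma 2 with $h=H/\sup_{\mathcal B_{5R}}|H|$, noting that this supremum is at most $e^{CR}$. It extends $f_1$ to a function $\tilde f$ with $\int_{\mathcal B_{5R}}|\tilde f|^2d\lambda\le e^{CR}$. The mean value inequality on unit balls gives the first claim.

Let $(u_0,v_0)\in\Gamma_0$. By the implicit function theorem and compactness, $\Gamma\cap\mathcal B_{5S}$ contains a graph through this point over a disc $|u-u_0|\le r_0$, where $r_0>0$ depends only on $S$. On this graph $G\ge\gamma$, $|H_v|\le C$ and $\chi=1$. In particular, $g=f-\tilde f$ is holomorphic there. The mean value inequality and Eq (7) give $|g(u_0,v_0)|^2\le e^{CR-2\gamma\tau}$. $\square$

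### B.3 Proof of Proposition 1

Let $M=e^{CR}\ge1$ dominate both the factor $e^{CR}$ in Lemma 4 and $\sup_{\mathcal B_{4R}}|H|$. Choose an integer $n=O(R)$ with

$$5M^22^{-n}\le e^{-R}.$$

If a holomorphic function is bounded by $M$ on $\mathcal B_{4R}$, its homogeneous part of degree $k$ is bounded by $M2^{-k}$ on $\mathcal B_{2R}$. On $\mathcal B_{2R}$, its Taylor polynomial of degree $n$ is therefore bounded by $2M$, and the remainder by $M2^{-n}\le1/2$.

*Step 1: approximation on the curve.* Let $f$ be holomorphic with $|f|\le1$ on $\mathcal B_{2R}$. Apply Lemma 4 and truncate $\tilde f$. This gives a polynomial $P^{(0)}$ of degree at most $n$ and a holomorphic remainder $f^{(1)}$ such that

$$|P^{(0)}|\le2M,\ \ |f^{(1)}|\le\tfrac12\ \text{ on }\mathcal B_{2R},\qquad|f-P^{(0)}-f^{(1)}|\le Me^{-\gamma\tau}\ \text{ on }\Gamma_0.$$

Repeat with $f^{(1)}$ in place of $f$, and so on. All bounds halve at each repetition, while the degree stays at most $n$. The sum $P_f=\sum_jP^{(j)}$ is thus a polynomial of degree at most $n$ with

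$$|P_f|\le4M\ \text{ on }\mathcal B_{2R},\qquad|f-P_f|\le2Me^{-\gamma\tau}\ \text{ on }\Gamma_0.$$

*Step 2: correcting the Taylor polynomial of $H$.* Write $H=H_n+M2^{-n}f$, where $H_n$ is the Taylor polynomial of degree $n$ and $|f|\le1$ on $\mathcal B_{2R}$. Put $P=H_n+M2^{-n}P_f$. By the choice of $n$,

$$|P-H|\le e^{-R}\ \text{ on }\mathcal B_{2R},\qquad|P-H|\le e^{-\gamma\tau}\ \text{ on }\Gamma_0.\tag{8}$$

*Step 3: leaving the curve.* Let $z\in[-S,S]^2$, and consider the segment $z+s(1,1)$ with $|s|\le2S$. At one end $F\le m_f$, and at the other $F\ge M_f$. So the segment contains a point $z_0\in\Gamma_0$. Along it $|dH/ds|\ge2e^{-3S}$, and hence $|z-z_0|\le e^{3S}|H(z)|$.

By Eq (8) and Cauchy's estimate, $P-H$ is $e^{-R}$-Lipschitz on the segment. Since $R\ge6S$,

$$|P(z)-H(z)|\le e^{-\gamma\tau}+e^{3S-R}|H(z)|\le e^{-\gamma\tau}+\tfrac15|H(z)|.$$

Replacing the coefficients of $P$ by their real parts preserves this inequality.

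*Step 4: returning to $F$.* On real points, $F-p=-pFH$. By the Weierstrass theorem, there is a real polynomial $\tilde F$, depending only on $S$, with $|\tilde F-F|\le F/5$ on $[-S,S]^2$. Set $Q_p=-p\tilde FP$. Then

$$|Q_p-(F-p)|\le\tfrac65pF\,|P-H|+\tfrac15pF|H|\le\tfrac{11}{25}|F-p|+\tfrac65e^{-\gamma\tau}.$$

Let $L=\log(1/\varepsilon)$. Taking $R=C\sqrt{L\log L}$ with $C$ large gives $\gamma R^2/\log R\ge L+1$. Eq (1) follows, with degree $O(R)$.

Finally, suppose $p\notin[m_f,M_f]$. Let $\bar p$ be the nearest endpoint, and set $Q_p=Q_{\bar p}+\bar p-p$. The error is unchanged, and $|F-\bar p|\le|F-p|$ on the square. $\square$

## Appendix C Computing the polynomials

**Lemma 5.** For fixed $S$, one can compute in time polynomial in $T$ a family $(Q_p)$ of degree at most $m$ that satisfies Eq (1) with $\varepsilon=1/T$. The family is continuous in $p$ and linear between consecutive multiples of $1/T$. Its features satisfy $\|\phi\|_2\le\Phi$.

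*Proof.* Take a grid in $[-S,S]^2$ with spacing at most $h=1/(100m^2T)$. For each $p\in\{0,1/T,\dots,1\}$, impose Eq (1) with $\varepsilon=1/(4T)$ at the grid points. This is a linear program in the coefficients of $Q_p$. By Proposition 1 it is feasible with slack $1/(8T)$, so the values of $F$ are needed only to $O(\log T)$ bits.

Let $Q$ be a solution, and let $\|Q\|$ be its maximum modulus on the square. Markov's inequality for polynomials bounds both partial derivatives by $m^2\|Q\|$. Hence $\|Q\|\le2+2hm^2\|Q\|$, which gives $\|Q\|\le3$. Passing from a point to its nearest grid point changes $Q$ by at most $6hm^2$ and $F$ by at most $h/2$. So Eq (1) holds on the whole square with $\varepsilon=1/(2T)$. Linear interpolation in $p$ adds at most $1/(2T)$.

Eq (1) now gives $|Q_p|\le2$ on the square. Expand $Q_p$ in the products $\mathsf T_i(u/S)\mathsf T_j(v/S)$ of Chebyshev polynomials, where $i+j\le m$. Each coefficient has modulus at most $8$. The coefficient $\ell_1$-norm is submultiplicative. It is at most $3^i$ for $\mathsf T_i$, and at most $\sqrt d$ for the linear forms $\mathbf x_C^{\mathsf T}\boldsymbol\theta_C/S$ and $\mathbf x_E^{\mathsf T}\boldsymbol\theta_E/S$. Thus $\|\phi\|_2\le\|\phi\|_1\le\Phi$. $\square$

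## Appendix D Proof of Theorem 1

### D.1 Regret of one round

Condition on the history and on $\mathcal A_t$. Let $\boldsymbol\theta,\boldsymbol\theta'$ be independent posterior draws, let $\mathbf x(\boldsymbol\theta)$ be the arm chosen for $\boldsymbol\theta$, and put $\bar f_t(\mathbf x)=\mathbb Ef_{\boldsymbol\theta'}(\mathbf x)$. The true and sampled parameters have the joint law of $(\boldsymbol\theta',\boldsymbol\theta)$. So the conditional expected regret is

$$r_t=\mathbb E\big[f_{\boldsymbol\theta}(\mathbf x(\boldsymbol\theta))-\bar f_t(\mathbf x(\boldsymbol\theta))\big].$$

Define also

$$\sigma_t^2=\mathbb E\big[\big(f_{\boldsymbol\theta'}(\mathbf x(\boldsymbol\theta))-\bar f_t(\mathbf x(\boldsymbol\theta))\big)^2\big].$$

For any bounded maps $\psi,\xi$ into $\mathbb R^k$,

$$\mathbb E|\psi(\boldsymbol\theta)^{\mathsf T}\xi(\boldsymbol\theta)|\le\sqrt{k\,\mathbb E\big[(\psi(\boldsymbol\theta)^{\mathsf T}\xi(\boldsymbol\theta'))^2\big]}.\tag{9}$$

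Indeed, let $W=\mathbb E\xi\xi^{\mathsf T}$. Almost surely $\xi$ lies in the range of $W$, so $|\psi^{\mathsf T}\xi|\le\|\psi\|_W\|\xi\|_{W^+}$. Now apply Cauchy–Schwarz and $\mathbb E\|\xi\|_{W^+}^2=\operatorname{rank}W\le k$.

Take $\xi=\Theta$ and $\psi(\boldsymbol\theta)=\phi\big(\mathbf x(\boldsymbol\theta),\bar f_t(\mathbf x(\boldsymbol\theta))\big)$. Using Eq (2) on both sides of Eq (9),

$$r_t\le2\,\mathbb E|\psi(\boldsymbol\theta)^{\mathsf T}\Theta(\boldsymbol\theta)|+\frac2T\le2\sqrt D\Big(\frac32\sigma_t+\frac1T\Big)+\frac2T\le3\sqrt D\,\sigma_t+\frac{4\sqrt D}T.$$

Alternatively, take $\xi(\boldsymbol\theta)=(f_{\boldsymbol\theta}(\mathbf x)-\bar f_t(\mathbf x))_{\mathbf x\in\mathcal A_t}$, and let $\psi(\boldsymbol\theta)$ be the indicator vector of $\mathbf x(\boldsymbol\theta)$. This gives $r_t\le\sqrt K\sigma_t$.

### D.2 Aggregate discrepancy

Let $I_T=d\log(1+2ST)+1$ and $l_t(p)=-C_t\log p-(1-C_t)\log(1-p)$. The number $\bar f_t(\mathbf x_t)$ is the conditional probability of a click given the history, $\mathcal A_t$ and $\mathbf x_t$. It therefore minimizes the expected log-loss among forecasts $\hat p_t$ based on that information. By Pinsker's inequality, every such forecast satisfies

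$$2\,\mathbb E\sigma_t^2\le\mathbb E\big[l_t(\bar f_t(\mathbf x_t))-l_t(f_{\boldsymbol\theta^*}(\mathbf x_t))\big]\le\mathbb E\big[l_t(\hat p_t)-l_t(f_{\boldsymbol\theta^*}(\mathbf x_t))\big].$$

Let $\hat p_t$ be the Bayesian mixture forecast with a uniform prior on a $1/(ST)$-net of the unit ball, of size at most $(1+2ST)^d$. Its cumulative loss is minus the logarithm of the average likelihood. So it exceeds the loss of any net point by at most $d\log(1+2ST)$.

The partial derivatives of $\log F$ and $\log(1-F)$ are bounded by $1$ in modulus. Hence $l_t(f_{\boldsymbol\theta}(\mathbf x_t))$ is $S$-Lipschitz in $\boldsymbol\theta$, and the net point nearest to $\boldsymbol\theta^*$ has cumulative excess loss at most $1$. We conclude that $\sum_t\mathbb E\sigma_t^2\le I_T/2$.

### D.3 Summing over rounds

By Cauchy–Schwarz, $\sum_t\mathbb E\sigma_t\le\sqrt{TI_T/2}$. Since $T\ge16$, we also have $4\sqrt D\le\sqrt{DTI_T}$. Summing the two bounds of D.1 proves Eq (3).

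Put $L=\log T$. The right side of Eq (3) is at most $\sqrt T\exp(a\sqrt{L\log L})$, where $a=C\log d$ and $C\ge1$ depends only on $S$. If $a\sqrt{L\log L}\le\eta L$, Eq (4) is immediate. Otherwise $\sqrt L\le L/\log L<(a/\eta)^2$, and

$$a\sqrt{L\log L}-\eta L\le\frac{a^2\log L}{4\eta}\le\frac{a^2}\eta\log\frac a\eta.$$

This proves Eq (4). $\square$

## Appendix E Proof of Theorem 2

Let $w_t=\|\phi_t\|_{V_{t-1}^{-1}}$ and $\Theta^*=\Theta(\boldsymbol\theta^*)$. The matrix determinant lemma gives

$$\sum_t\log(1+w_t^2)=\log\det V_T\le\Lambda.$$

*The vector $b_t$ stays small.* Line 4 of the algorithm ensures $(C_t-q_t)\phi_t^{\mathsf T}V_{t-1}^{-1}b_{t-1}\le0$. Since $V_t^{-1}\phi_t=V_{t-1}^{-1}\phi_t/(1+w_t^2)$, expanding the square gives

$$\|b_t\|_{V_t^{-1}}^2\le\|b_{t-1}\|_{V_{t-1}^{-1}}^2+\frac{w_t^2}{1+w_t^2}.$$

As $x/(1+x)\le\log(1+x)$, we get $\|b_t\|_{V_t^{-1}}^2\le\Lambda$ for all $t$.

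*The vector $\Theta^*$ stays in an ellipsoid.* Put $f_t^*=f_{\boldsymbol\theta^*}(\mathbf x_t)$ and $g_t=\phi_t^{\mathsf T}\Theta^*$. By Eq (2), $g_t=\lambda_t(f_t^*-q_t)+\epsilon_t$ with $\lambda_t\in[1/2,3/2]$ and $|\epsilon_t|\le1/T$. In particular $|g_t|\le2$, and

$$(f_t^*-q_t)g_t=\frac{g_t^2-\epsilon_tg_t}{\lambda_t}\ge\frac23g_t^2-\frac4T.$$

By Hoeffding's lemma, $\exp\big(\frac43\sum_{s\le t}(f_s^*-C_s)g_s-\frac29\sum_{s\le t}g_s^2\big)$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta$,

$$\sum_{s\le t}(f_s^*-C_s)g_s\le\frac16\sum_{s\le t}g_s^2+\frac34\log\frac1\delta\qquad\text{for all }t.$$

Work on this event, and let $N_t=\|\Theta^*\|_{V_t}$, so that $N_t^2\le D+\sum_{s\le t}g_s^2$. Then

$$\frac{N_t^2-D}2-4-\frac34\log\frac1\delta\le\sum_{s\le t}(C_s-q_s)g_s=b_t^{\mathsf T}\Theta^*\le\sqrt\Lambda\,N_t\le\Lambda+\frac{N_t^2}4.$$

Rearranging gives $N_t\le\beta$.

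*Regret.* By Eq (2), every arm offered in round $t$ satisfies

$$|f_{\boldsymbol\theta^*}(\mathbf x)-q(\mathbf x)|\le2|\phi(\mathbf x,q(\mathbf x))^{\mathsf T}\Theta^*|+\frac2T\le2\beta\|\phi(\mathbf x,q(\mathbf x))\|_{V_{t-1}^{-1}}+\frac2T.$$

By line 5, the regret of round $t$ is at most $\min\{1,4\beta w_t+4/T\}\le4\beta\min\{1,w_t\}+4/T$. The stated bound follows from Cauchy–Schwarz and $\min\{1,w^2\}\le2\log(1+w^2)$. For $\delta=1/T$ it has the form $\sqrt T\exp(a\sqrt{L\log L})$ treated in D.3.

*Cost.* Each entry of $\phi$ is a coefficient of $Q_p$, times two multinomial coefficients, times a monomial in $\mathbf x$. So evaluating $\phi$ costs $O(mD)\le O(D^2)$ operations. Bisection over the multiples of $1/T$, followed by one linear equation, finds a root of $s_{\mathbf x}$ with $O(\log T)$ evaluations. The norm in line 5 and the rank-one update of $V_t^{-1}$ cost $O(D^2)$. $\square$

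## Appendix F Proof of Theorem 3

We find a parabola that meets a level curve of $F$ six times. This lets $O(n^2)$ features hide one good arm among $n^6$. Hard instances of a similar kind are known for polynomial rewards [12], and the final testing argument is that of Auer et al. [2].

### F.1 Six points on a level curve

**Lemma 6.** For all small $\eta>0$, there are quadratic polynomials $u(s),v(s)$ and numbers $p,\Delta$ such that

$$F(u(s),v(s))=p\quad(s=0,\dots,5),\qquad F(u(6),v(6))=p+\Delta.$$

Here $\Delta$ is continuous in $\eta$. As $\eta\to0$, we have $p\to1/3$, and $\Delta/\eta^6$ tends to a positive constant. The constant coefficients of $u$ and $v$ tend to $\rho^{-1}(3^{-1/2})\in(0,0.32)$, and their other coefficients are $O(\eta)$.

*Proof.* Write $u=w+y$ and $v=w-y$, so that $1/F=1+2e^{-w}\cosh y+e^{-2w}$. The equation $F=p$ is equivalent to $w=W_p(y^2)$, where

$$W_p(t)=\log\lambda+\operatorname{arsinh}(\lambda\cosh\sqrt t),\qquad\lambda=\sqrt{p/(1-p)}.$$

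This function is analytic near $(p,t)=(1/3,0)$. The first three derivatives of $x\mapsto\operatorname{arsinh}(\lambda x)$ at $x=1$ are $p^{1/2}$, $-p^{3/2}$ and $p^{3/2}(3p-1)$. Substituting the series of $\cosh\sqrt t$ gives

$$W_p(t)=W_p(0)+\sqrt p\,\Big[\frac t2+\frac{1-3p}{24}t^2+\Big(\frac1{720}+\frac{p(3p-2)}{48}\Big)t^3+O(t^4)\Big].$$

At $p=1/3$, the coefficient of $t^2$ has a simple zero, and the coefficient of $t^3$ is $-\sqrt p/180<0$.

Let $t_k=\eta^2(k-\frac12)^2$ for $k=1,\dots,4$. The divided difference $W_p[t_1,t_2,t_3]$ is smooth in $(p,\eta)$, and at $\eta=0$ it equals the coefficient of $t^2$. The implicit function theorem gives a continuous $p=p(\eta)$, with $p(0)=1/3$, at which it vanishes. So an affine function $\mathcal L$ agrees with $W_p$ at $t_1,t_2,t_3$. Newton's interpolation formula gives

$$\mathcal L(t_4)-W_p(t_4)=-720\,\eta^6\,W_p[t_1,t_2,t_3,t_4]=\big(4/\sqrt3+o(1)\big)\eta^6.$$

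Take $y(s)=\eta(s-\frac52)$ and $w(s)=\mathcal L(y(s)^2)$. For $s=0,\dots,5$ we have $y(s)^2\in\{t_1,t_2,t_3\}$, so $F=p$. For $s=6$ we have $y^2=t_4$, and $\partial F/\partial w>0$ gives the claim about $\Delta$. The claims about the coefficients hold because $\mathcal L$ converges to the tangent of $W_{1/3}$ at $0$. $\square$

### F.2 The instance

Let

$$n=\big\lfloor\min\{K^{1/6},\sqrt{d/86}\}\big\rfloor\ge2,\qquad N=n^6,\qquad M=\lfloor d/(86n^2)\rfloor\ge1.$$

For $i\in[n]^6$, let $\chi_i\in\{0,1\}^{6n}$ concatenate the indicator vectors of its six entries. Then $\chi_i^{\mathsf T}\chi_j\in\{0,\dots,6\}$, with value $6$ exactly when $i=j$.

Draw $j_1,\dots,j_M$ independently and uniformly from $[n]^6$, and set

$$\boldsymbol\theta_C^*=\boldsymbol\theta_E^*=\bigg(\frac1{\sqrt3},\ \Big(\frac{\chi_{j_b}}{10\sqrt M},\frac{\chi_{j_b}\otimes\chi_{j_b}}{20\sqrt M}\Big)_{b=1}^M\bigg).$$

This vector has at most $43Mn^2\le\lfloor d/2\rfloor$ entries, and we pad each copy with zeros. Its norm satisfies $\|\boldsymbol\theta^*\|_2^2=2(\frac13+\frac6{100}+\frac{36}{400})<1$.

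Write $u(s)=\alpha_0+\alpha_1s+\alpha_2s^2$ in Lemma 6. For arm $(b,i)$, let $\mathbf x_C$ have first entry $\sqrt3\alpha_0$, block $b$ equal to $\sqrt M(10\alpha_1\chi_i,\,20\alpha_2\chi_i\otimes\chi_i)$, and zeros elsewhere. Define $\mathbf x_E$ from $v(s)$ in the same way. The two logits are then $u(\chi_i^{\mathsf T}\chi_{j_b})$ and $v(\chi_i^{\mathsf T}\chi_{j_b})$. So the arm has mean $p+\Delta\mathbf 1\{i=j_b\}$.

For small $\eta$ we have $\|\mathbf x\|_2^2\le6(0.32)^2+O(M\eta^2)$. There is therefore an absolute $c_0>0$ such that $\eta\le c_0/\sqrt M$ ensures $\|\mathbf x\|_2\le1$ and $p,p+\Delta\in[1/4,1/2]$.

Let $T'=\lceil T/M\rceil$, and choose $\eta$ so that $\Delta=\frac18\sqrt{N/T'}$. By Lemma 6, this is possible with $\eta\le c_0/\sqrt M$ once $T\ge c'NM^7$. That condition holds because $NM^7\le d^7$. The rounds cycle through the blocks, and each round offers the $N\le K$ arms of one block.

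### F.3 The regret

Fix a block $b$, offered in $T_b\le T'$ rounds, and condition on the indices of the other blocks. Let $\mathbb P_j$ be the law of the interaction when $j_b=j$. Let $\mathbb P_0$ be its law when every arm of block $b$ has mean $p$. Let $n_j$ count the plays of arm $(b,j)$.

The Bernoulli divergence satisfies $KL(p\,|\,p+\Delta)\le6\Delta^2$. The chain rule and Pinsker's inequality give

$$\mathbb E_jn_j\le\mathbb E_0n_j+T_b\Delta\sqrt{3\,\mathbb E_0n_j}.$$

Since $\sum_jn_j=T_b$, averaging over $j$ yields

$$\frac1N\sum_j\mathbb E_jn_j\le T_b\Big(\frac1N+\frac{\sqrt3}8\Big)\le\frac{T_b}2.$$

Block $b$ thus contributes at least $\Delta T_b/2$ to the Bayesian regret. The total is at least $\Delta T/2\ge\frac1{16}\sqrt{NMT/2}$. Finally, $NM\ge n^4d/172$ and $n^2=\Omega(\min\{K^{1/3},d\})$, which proves the theorem. $\square$
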